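\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\BFM}{{\bf M}}
\newcommand{\TT}{\mathsf{T}}
\DeclareMathOperator{\LB}{LB}

\begin{document}
\title{Near-Optimal Binary Pairwise Testing with Minor-Free Constraints: How Far Balance Goes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Binary Pairwise Testing with Minor-Free Constraints}
\institute{}
\maketitle

\begin{abstract}
Picture a board with $k$ switches, in which some neighboring switches are interlocked. Without the interlocks, about $\log_2 k$ tests cover every pair of settings. How many are needed with them, and can we find that many? We study these questions for binary parameters with forbidden pairs when the graph of all constraints, stated or implied, is planar or excludes any other fixed minor. For every fixed $\varepsilon>0$, we prove that a polynomial-time algorithm finds a test suite within a factor $1+\varepsilon$ of optimal. We also prove that $(1+o(1))\log_2 k/(2\beta)$ tests suffice, where $\beta\le 1/2$ measures how well the constraints allow zeros and ones to be balanced. For planar constraints this is at most $(2+o(1))\log_2 k$, and the constant $2$ is best possible. If the graph also has bounded degree, then a lower bound based only on the balance of groups of parameters is asymptotically exact on every instance. That bound is no longer exact if either assumption on the graph is dropped.

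\keywords{Combinatorial testing \and Covering arrays \and Graph minors.}
\end{abstract}

\section{Introduction}

A pairwise test suite, or \emph{covering array}, assigns values to the parameters of a system so that every two parameters are seen in every possible combination. For $k$ unconstrained binary parameters, the minimum number of tests is known exactly and equals $(1+o(1))\log k$~\cite{katona,ks}. Here and below, logarithms are in base two. When some pairs of values are forbidden, finding the minimum becomes an edge clique cover problem~\cite{dmms} and is NP-hard~\cite{mm}.

Serra et al.~\cite{serra} studied what remains of the unconstrained theory in that case. They bounded the number of tests and the number of ones per column under certain cliques and bicliques of constraints. They also designed exact and heuristic methods around the principle that columns should be as balanced as the constraints permit. Their work leaves two general questions: whether balance actually determines the number of tests, and when we can provably get close to the optimum in polynomial time.

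For sparse constraints, the order of magnitude is not in doubt. A probabilistic argument of Alon~\cite{alon} gives $O(\Delta^2\log k)$ tests for maximum degree $\Delta$, and it extends to give $O(\log k)$ tests for bounded degeneracy. The difficulty lies in the leading constant. For many identical groups of parameters that do not constrain one another, this constant is accessible through the capacity theorem of Gargano, K\"orner, and Vaccaro~\cite{gkv}; see also~\cite{aa}. That theorem does not apply to a large connected constraint graph. Even paths and cycles have a literature of their own, in the language of clique covers of their complements~\cite{dgp}, including an upper bound of $1.459\log k$ by Kohayakawa~\cite{koh}.

A related line of work gives adjacency labels of $(1+o(1))\log k$ bits for planar graphs~\cite{planarlabels} and for every proper minor-closed class~\cite{minorlabels}. The columns of a covering array can be read as such labels, but with a prescribed decoding rule: two values conflict exactly when no row has both. Labels with an arbitrary decoder do not give test suites, and the leading constants turn out to differ.

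In this work, we consider binary problems that are reduced in the sense of~\cite{serra} and whose constraint graph, \emph{including the implied constraints}, excludes a fixed minor. This covers planar graphs and graphs of bounded treewidth. Our contributions for those problems are the following:
\begin{enumerate}[(i)]
\item we show that, for every fixed $\varepsilon>0$, a polynomial-time algorithm finds a covering array within a factor $1+\varepsilon$ of optimal, and that some subproblem of bounded treedepth already needs a fraction $1-\varepsilon$ of the tests (Section~\ref{sec:approx});
\item we show that $(1+o(1))\log k/(2\beta)$ tests suffice, where $\beta$ is the best achievable balance, which gives the optimal worst-case constants for planar graphs and for each treewidth (Section~\ref{sec:balance}); and
\item we prove a lower bound from the balance of groups of parameters (Section~\ref{sec:lb}), and show that it is asymptotically exact when the degree is also bounded (Section~\ref{sec:minmax}).
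\end{enumerate}
Section~\ref{sec:limits} shows what fails without the assumptions. To the best of our knowledge, (i)--(iii) are new even for planar constraints of bounded degree.

As in Baker's technique~\cite{baker}, we delete a few parameters in several ways to obtain simple subproblems. However, we cannot solve one subproblem and then repair the solution locally, because every deleted parameter must be tested against every other parameter. Instead, we give each of $m$ subproblems a fraction $1/m$ of the rows, and map it randomly to a scaled-down model of itself. The main step is to prove that the $m$ resulting blocks of rows jointly leave so little uncovered that a small number of extra rows completes the array (Lemma~\ref{lem:glue}).

\section{Background and Notation}\label{sec:background}

A problem $\Pi$ has $k\ge2$ binary parameters $X_1,\dots,X_k$ and a list of constraints $(X_i,X_j)\ne(\alpha,\alpha')$. A \emph{test} is an assignment satisfying all constraints. A \emph{literal} is a statement $X_i=\alpha$, and we regard a test as a set of $k$ literals. Two literals \emph{conflict} if no test contains both. A \emph{covering array} is a list of tests, written as the rows of a matrix, in which every two nonconflicting literals occur together. Let $N^*=N^*(\Pi)$ be the minimum number of rows.

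Following~\cite{serra}, we say that $\Pi$ is \emph{reduced} if every literal is in some test and every two parameters have at most one conflict between them. Any feasible problem becomes reduced after removing the parameters that are fixed, or that duplicate or complement another one. \emph{All problems below are reduced.} Hence, the columns of a covering array are distinct and
\begin{equation}\label{eq:log}
N^*\ge\log k .
\end{equation}

The \emph{constraint graph} $G$ joins two parameters if there is a conflict between them. The \emph{conflict graph} $\Gamma$ has the $n:=2k$ literals as vertices and the conflicts as edges, including the edge between the two literals of each parameter. For a set $P$ of parameters, the subproblem $\Pi[P]$ keeps all conflicts within $P$. Its conflict graph is the induced subgraph $\Gamma[P]$ on the literals of $P$.

Throughout, $\mathcal G$ is a fixed proper minor-closed class of graphs. The $o(1)$ terms in our main results tend to zero as $k\to\infty$, uniformly over the problems considered.

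A \emph{cover} of a graph $H$ is a family of independent sets such that every two nonadjacent vertices, equal or distinct, lie in a common member. Let $\theta(H)$ be the minimum size of a cover. It cannot increase when we pass to an induced subgraph. If $\psi$ is a homomorphism to $H$, then the preimages of the members of a cover of $H$ are independent sets. We call them the \emph{pullback} of the cover. The pullback covers every pair whose images are nonadjacent.

The following link is standard; see~\cite{dmms}.

\begin{proposition}[Covers Are Covering Arrays]\label{prop:extend}
Every independent set of $\Gamma$ extends to a test, which can be found in polynomial time. Hence, $N^*=\theta(\Gamma)$.
\end{proposition}
\begin{proof}
The claim holds by definition for sets of size at most two. For a larger independent set $I$, take distinct $a,b,c\in I$ and, by induction, tests containing $I-a$, $I-b$, and $I-c$. Their coordinatewise majority contains $I$. It is a test, since any two of its literals occur together in one of the three tests. Finding an extension is an instance of 2-SAT. \qed
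\end{proof}

\begin{definition}[Balance]
The \emph{balance} $\beta(P)$ of a nonempty set $P$ of parameters is the largest $\beta$ for which some probability distribution on tests gives probability at least $\beta$ to every literal of $P$. We write $\beta(\Pi)$ when $P$ has all parameters. For a graph $H$, we define $\beta(H)$ in the same way, using vertices and independent sets.
\end{definition}

Thus $\beta(P)\le1/2$, with equality when some list of tests balances all columns of $P$. The number $1/\beta(H)$ is the fractional chromatic number $\chi_f(H)$, and $\beta(P)=\beta(\Gamma[P])$ by Proposition~\ref{prop:extend}. For example, suppose that $(1,1)$ is forbidden on each edge of a triangle or of a pentagon. The matrices
\[
\arraycolsep4pt
\BFM^{(1)}=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
\BFM^{(2)}=\begin{pmatrix}1&0&1&0&0\\0&1&0&1&0\\0&0&1&0&1\\1&0&0&1&0\\0&1&0&0&1\end{pmatrix}
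\]
are covering arrays attaining the respective balances $1/3$ and $2/5$.

Finally, an \emph{elimination forest} of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to an ancestor. The \emph{root path} of a vertex consists of that vertex and its ancestors. The \emph{height} is the largest number of vertices on a root path, and the \emph{treedepth} of the graph is the least possible height. We regard the roots as siblings. A graph of treedepth at most $h$ has no path on $2^h$ vertices.

\section{Revisiting the Case of Separate Groups}

We call nonempty sets of parameters $P_1,\dots,P_\nu$ \emph{separate} if they are disjoint and no edge of $G$ joins two of them. Such groups give our lower bound, and identical groups give the building block for our upper bounds.

\subsection{A Lower Bound from Balance}\label{sec:lb}

If a group has poor balance, then one of its literals must be rare. In fact, two conflicting literals must be rare in total.

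\begin{lemma}[Light Conflict]\label{lem:light}
Let $H$ be a graph with at least one edge. For any distribution on its independent sets, with vertex probabilities $p_a$, some edge $ab$ has $p_a+p_b\le2\beta(H)$.
\end{lemma}
\begin{proof}
Let $c\le1$ be the minimum of $p_a+p_b$ over the edges. Among all distributions with $p_a+p_b\ge c$ on every edge, take one minimizing $\sum_a\max\{0,c/2-p_a\}$. It suffices to show that $A:=\{a:p_a<c/2\}$ is empty, since then $\beta(H)\ge c/2$.

Suppose otherwise. The set $A$ is independent, and each vertex $b$ in its neighborhood $\partial A$ has $p_b>c/2$. With a small probability $\xi$, replace the sampled set $I$ by the independent set $(I\setminus\partial A)\cup A$. For an edge $ab$ with $a\in A$, the sum $p_a+p_b$ changes by $\xi(1-p_a-p_b)\ge0$. All vertices outside $A$ keep probability at least $c/2$, so the other edges also keep a sum of at least $c$. Every vertex of $A$ becomes strictly more likely, contradicting minimality. \qed
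\end{proof}

We combine this with a weak form of Bollob\'as's set-pair inequality~\cite{bollobas}, in the way that Poljak and Tuza~\cite{pt} bounded unconstrained arrays over larger alphabets.

\begin{theorem}[Balance Lower Bound]\label{thm:lb}
Let $P_1,\dots,P_\nu$ be separate sets of parameters in any reduced problem. Every covering array with $N$ rows satisfies
\[
\sum_{i=1}^{\nu}4^{-\beta(P_i)N}\le1 .
\]
In particular, with the outer maximum taken over all families of separate sets,
\[
N^*\ \ge\ \LB(\Pi):=\max_{P_1,\dots,P_\nu}\ \frac{\log\nu}{2\max_i\beta(P_i)} .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:light} to $\Gamma[P_i]$ and the uniform distribution on the rows. We obtain two conflicting literals of $P_i$ whose sets of rows $A_i$ and $B_i$ satisfy $|A_i|+|B_i|\le2\beta(P_i)N$. Since the groups are separate, $A_i\cap B_j=\emptyset$ exactly when $i=j$. For a uniformly random set $Z$ of rows, the events ``$A_i\subseteq Z$ and $B_i\cap Z=\emptyset$'' are therefore pairwise disjoint. Their probabilities are $2^{-|A_i|-|B_i|}$. \qed
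\end{proof}

\subsection{Identical Groups: The Special Case}

Let $qH$ denote $q$ disjoint copies of $H$. The next lemma follows from the theorem of Gargano, K\"orner, and Vaccaro~\cite{gkv}. For completeness, we include a short version of their argument, which looks at the first and last differences between two words.

\begin{lemma}[Identical Groups]\label{lem:copies}
For every fixed graph $H$, we have $\theta(2^sH)\le(1+o(1))\,s/(2\beta(H))$ as $s\to\infty$.
\end{lemma}
\begin{proof}
We may assume that $H$ has an edge. Fix a rational optimal distribution on independent sets. By removing vertices from its sets, we may assume that each vertex has probability exactly $\beta:=\beta(H)$. In this proof, a \emph{word} is a sequence of independent sets whose frequencies are exactly that distribution.

For a set $E$ of edges, an \emph{$E$-code} is a set of words of a common length $L$ with the following property: for all distinct words $x,y$ and every $ab\in E$, some position $i$ has $a\in x_i$ and $b\in y_i$. A code with $M$ words has \emph{rate} $(\log M)/L$. Permuting the positions preserves the property and the rate. So does taking all concatenations of a fixed number of words of the code.

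Fix $0<c<2\beta$. We show by induction that every nonempty $E$ has a code of rate above $c$. For $E=\{ab\}$, take one word and rearrange the $2\beta L$ positions containing $a$ or $b$, once for each choice of the positions of $a$. This gives a code with $\binom{2\beta L}{\beta L}$ words, whose rate tends to $2\beta$.

Now take an $E_1$-code $\{u_1,\dots,u_M\}$ and an $E_2$-code $\{v_1,\dots,v_M\}$. By concatenating and discarding words, we may assume that they have the same length $L$ and the same size $M>2^{cL}$. Choose permutations $g_i$ of the positions with $g_iv_i=u_i$. For a sequence $(i_1,\dots,i_z)\in[M]^z$, let $\pi_0$ be the identity and $\pi_j:=\pi_{j-1}g_{i_j}$. Form the word whose $j$-th block is
\[
\pi_{j-1}u_{i_j}=\pi_jv_{i_j}.
\]
Keep only the sequences with the most common value of $\pi_z$, of which there are at least $M^z/L!$. At the first index $j$ where two kept sequences differ, they have the same $\pi_{j-1}$. Their blocks there are distinct words of a permuted $E_1$-code. At the last index $j$ where they differ, they have the same $\pi_j$. Their blocks there are distinct words of a permuted $E_2$-code. Hence, we have an $(E_1\cup E_2)$-code, and its rate is above $c$ for large $z$.

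By concatenation, there is an $E(H)$-code with at least $2^s$ words and length $s/c+O(1)$. Assign distinct words to the copies of $H$. Each position defines an independent set of $2^sH$. These sets cover a copy of $a$ with a copy of $b$ whenever $ab\in E(H)$ and they lie in different copies of $H$. The pullback of a cover of $H$ handles all other nonadjacent pairs. \qed
\end{proof}

\section{Shallow Problems and Their Scale Models}

We next consider bounded treedepth, where degrees may be large and groups may be nested. For example, a system may have many hubs, each with many groups attached. We describe such a system by a small pattern together with the number of repetitions at each level.

\begin{definition}[Template]
A \emph{template} $\TT=(H,T,r)$ consists of a graph $H$, an elimination forest $T$ of $H$, and an integer $r(t)\ge0$ for each node $t$. Let $R(t)$ be the sum of $r$ over the root path of $t$. The \emph{model} $\TT(q)$ has vertices $(t,x)$, where $x\in[q]^{R(t)}$ is a string. Two vertices $(t,x)$ and $(t',x')$ are adjacent if $tt'\in E(H)$ and one of $x,x'$ is a prefix of the other.
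\end{definition}

The model has a natural elimination forest, in which the parent of $(t,x)$ consists of the parent of $t$ and the corresponding prefix of $x$. The strings that use only the letter $1$ induce a copy of $H$.

\begin{lemma}[Cost of a Template]\label{lem:rate}
Every template $\TT=(H,T,r)$ satisfies the following.
\begin{enumerate}[(a)]
\item We have $\theta(\TT(q_1q_2))\le\theta(\TT(q_1))+\theta(\TT(q_2))$. Consequently, $\theta(\TT(2^s))/s$ converges to its infimum over $s\ge1$, which we denote by $\lambda(\TT)$.
\item With $T'$ ranging over the trees of $T$,
\[
\lambda(\TT)\le\max_{T'}\ \frac{\max_{t\in T'}R(t)}{2\beta(H[T'])}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), identify $[q_1q_2]$ with $[q_1]\times[q_2]$. The two letterwise projections are homomorphisms, and each nonadjacent pair stays nonadjacent under at least one of them. Hence, the two pullbacks form a cover. Convergence follows from Fekete's subadditive lemma.

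For (b), first let $T$ be a single tree. For each $i\ge1$, the map $(t,x)\mapsto(t,x_i)$ is a homomorphism from the vertices with $R(t)\ge i$ to $qH$. The map $(t,x)\mapsto t$ is a homomorphism to $H$. Each nonadjacent pair has nonadjacent images under one of these maps, so
\[
\theta(\TT(q))\le\theta(H)+\max_tR(t)\cdot\theta(qH).
\]
Lemma~\ref{lem:copies} then gives the bound. For several trees, take a cover for each tree and merge their $i$-th members, for every $i$. Adding the pullback of a cover of $H$ handles the pairs from different trees. \qed
\end{proof}

\begin{definition}[Fit]
Let $\Gamma'$ be a graph with an elimination forest $F$. A \emph{$Q$-fit} of $(\Gamma',F)$ into $\TT=(H,T,r)$ is a homomorphism $\tau:\Gamma'\to H$ that sends roots to roots and parents to parents, and that sends at most $Q^{r(t)+1}$ members of any set of siblings to the same node $t$.
\end{definition}

The next lemma finds a template that is large enough to accommodate a given graph, while its model is small enough to be contained in that graph.

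\begin{lemma}[Canonical Template]\label{lem:template}
For all $h$ and $D$, there is a finite list of templates with the following property. Let $Q\ge2$ be an integer, and let $\Gamma'$ have at most $Q^D$ vertices and an elimination forest $F$ of height at most $h$. Then we can find in polynomial time a $Q$-fit of $(\Gamma',F)$ into a template $\TT$ on the list such that $\TT(Q)$ embeds in $\Gamma'$ as an induced subgraph. The embedding preserves roots and parents.
\end{lemma}
\begin{proof}
We define the \emph{shape} of a vertex from the leaves upward. It records the depth of the vertex and the depths of its ancestors that are adjacent to it in $\Gamma'$. For each shape $\sigma$ occurring $n_\sigma\ge1$ times among its children, it also records the pair $(\sigma,\lfloor\log_Qn_\sigma\rfloor)$. These integers lie in $\{0,\dots,D\}$. By induction from depth $h$ upward, the number of possible shapes is bounded in terms of $h$ and $D$.

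Let $\tau(v)$ be the sequence of shapes from the root to $v$. Let $T$ consist of these sequences, ordered by prefix. Join $t$ in $H$ to those of its ancestors whose depths are recorded as adjacent in the last shape of $t$. Let $r(\tau(v)):=\lfloor\log_Qn_v\rfloor$, where $n_v$ counts $v$ and its siblings of the same shape. This depends only on $\tau(v)$, since it is recorded in the shape of the parent when there is one, and the roots form a single set of siblings. Then $\tau$ is a $Q$-fit, and only finitely many templates can arise.

At least $Q^{r(t)}$ roots map to each root $t$. For any other node $t$, each vertex mapped to the parent of $t$ has at least $Q^{r(t)}$ children mapped to $t$. Going downward, keep exactly that many in each case, and name them by the strings in $[Q]^{r(t)}$. Concatenating names along root paths identifies the kept vertices with those of $\TT(Q)$, preserving roots and parents. In both graphs, two vertices are adjacent exactly when one is an ancestor of the other and their nodes are adjacent in $H$. \qed
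\end{proof}

\section{From Shallow Problems to Excluded Minors}

Graphs in $\mathcal G$ have bounded degeneracy~\cite{mader}, and each edge of $G$ gives a single edge of $\Gamma$. Hence, when $G\in\mathcal G$, we can find an acyclic orientation of $\Gamma$ with out-degrees at most $d$, where $d$ depends only on $\mathcal G$. We fix this orientation and write $a\to b$ for its arcs. An elimination forest is \emph{aligned} if every arc points to an ancestor.

\subsection{Splitting the Problem}

We use the following theorem of DeVos et al.~\cite{devos}, in the algorithmic form of Demaine, Hajiaghayi, and Kawarabayashi~\cite{dhk}. For every fixed $m_1\ge2$, the vertices of any $G\in\mathcal G$ can be partitioned in polynomial time into $m_1$ parts, so that deleting any one part leaves treewidth bounded in terms of $\mathcal G$ and $m_1$. The further step from treewidth to treedepth is known as fractional treedepth-fragility~\cite{ds}. We prove the version that we need.

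\begin{lemma}[Shallow Subproblems]\label{lem:split}
For every $\eta>0$, there are $m$ and $h$, depending only on $\mathcal G$ and $\eta$, such that the following holds when $G\in\mathcal G$. We can find in polynomial time sets of parameters $P_1,\dots,P_m$, with each parameter missing from at most $\eta m$ of them, and aligned elimination forests $F_j$ of $\Gamma[P_j]$. Each $F_j$ has height at most $h$ and one tree per component, and each $G[P_j]$ has treedepth at most $h$.
\end{lemma}
\begin{proof}
Fix $M\ge2$. We first claim that a chordal graph with clique number at most $w$ has $M$ vertex sets, each inducing treedepth at most $M^{w-1}$, with each vertex missing from at most $w-1$ of them. This is clear for $w=1$.

For $w\ge2$, we may assume that the graph is connected. Let $L_0,L_1,\dots$ be its breadth-first layers from a vertex. The neighbors in $L_{i-1}$ of any connected subset of $L_i$ form a clique. Otherwise, two nonadjacent ones would be joined by an induced path through $L_i$ and by another through the earlier layers, forming a chordless cycle. Adjacent vertices of $L_i$ therefore have nested neighborhoods in $L_{i-1}$, as otherwise there would be a chordless $4$-cycle. Hence, for $i\ge1$, each clique of $L_i$ has a common neighbor in $L_{i-1}$. Every layer thus has clique number at most $w-1$.

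Apply the claim to each layer. For $j\in[M]$, take the union of the $j$-th sets of the layers $L_i$ with $i\not\equiv j\pmod M$. Each component of what is kept in a layer has an elimination tree of height at most $M^{w-2}$. Its kept neighbors in the previous layer form a clique, so they lie on one root path. Hang the tree below the deepest of them, if any. The resulting height is at most $(M-1)M^{w-2}$, proving the claim.

Now take the partition into $m_1\ge2/\eta$ parts. After deleting any one part, a tree decomposition~\cite{bod} gives a chordal supergraph with clique number at most some constant $w$. Apply the claim to each of these with $M\ge2w/\eta$. We obtain $m:=m_1M$ sets $P_j$, and each parameter is missing from at most $M+m_1w\le\eta m$ of them. Replacing each parameter by its two literals gives elimination forests of $\Gamma[P_j]$ of height at most $h_0:=2M^{w-1}$.

It remains to align these forests. In a component, take the highest vertex in the given forest, and let $W$ be the set reachable from it along arcs. Since paths have fewer than $2^{h_0}$ vertices, $|W|\le(d+1)^{2^{h_0}}$. Arrange $W$ as a path starting at a new root, with each arc pointing upward. Then proceed recursively on the components left after deleting $W$, and hang their trees below this path. No arc leaves $W$, so the result is aligned. The recursion has at most $h_0$ levels, so we can take $h:=h_0(d+1)^{2^{h_0}}$. \qed
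\end{proof}

\subsection{Putting the Pieces Together}

Given a coloring $c$ of the vertices of $\Gamma$, we call a pair $a,b$ \emph{suspicious} if $a$ has an out-neighbor of color $c(b)$, or $b$ has an out-neighbor of color $c(a)$. All other pairs are cheap to cover, by a variant of Alon's argument~\cite{alon}.

\begin{lemma}[Completion]\label{lem:complete}
There is a constant $C_d\ge1$, depending only on $d$, with the following property. For any coloring with $K$ colors, we can find in polynomial time at most $C_d\log(2K)$ independent sets covering all pairs that are not suspicious.
\end{lemma}
\begin{proof}
Refine $c$ by a proper $(d+1)$-coloring. This creates no suspicious pair, and makes $c$ proper with $K'\le(d+1)K$ colors. For a set $C$ of colors, let $I_C$ consist of the vertices whose color is in $C$ and whose out-neighbors have no color in $C$. This set is independent.

A pair that is not suspicious lies in $I_C$ when $C$ contains at most two prescribed colors and avoids at most $2d$ other prescribed colors. There are at most $(K'+1)^{2d+2}$ such requirements, and a uniformly random $C$ meets each with probability at least $4^{-d-1}$. By conditional expectations, we can repeatedly choose a set $C$ meeting at least that fraction of the remaining requirements. This ends after $O_d(\log(2K))$ rounds. \qed
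\end{proof}

We can now prove the main step. Each subproblem is replaced by a model whose alphabet has only about $Q^{1/m}$ letters.

\begin{lemma}[Gluing]\label{lem:glue}
Fix $0<\eta<1/2$ and $z$, and let $m,h,P_j,F_j$ be as in Lemma~\ref{lem:split}. Let $Q\ge2$ satisfy $Q^h\le n^\eta$. For each $j$, let $\tau_j$ be a $Q$-fit of $(\Gamma[P_j],F_j)$ into a template $\TT_j$ with at most $z$ nodes and with $r\le z$. If $q^m\ge Q$, then covers of the models $\TT_j(q)$ of sizes $N_1,\dots,N_m$ yield a cover of $\Gamma$ of size at most
\[
N_1+\dots+N_m+4C_d\,\eta\log n+O(1).
\]
The additive constant depends only on $d,\eta,m,h,z$. The construction is deterministic, and takes time polynomial in $n$, $q$, and the $N_j$.
\end{lemma}
\begin{proof}
Let $V_j$ be the vertex set of $\Gamma[P_j]$. Independently for each $j$ and each $v\in V_j$, draw a uniform string of $r(\tau_j(v))$ letters from $[q]$. Let $x_j(v)$ be the concatenation of the strings from the root down to $v$ in $F_j$. Then
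\[
\psi_j(v):=(\tau_j(v),x_j(v))
\]
is a homomorphism from $\Gamma[P_j]$ to $\TT_j(q)$.

Call $J\subseteq[m]$ \emph{large} if $|J|\ge(1-2\eta)m$. For large $J$, define an equivalence relation on $\bigcap_{j\in J}V_j$ by letting $u\equiv_Jv$ if $\psi_j(u)=\psi_j(v)$ for all $j\in J$.

\smallskip\noindent\emph{Step 1: making the equivalence classes small.}
Let $\ell:=\lceil1/\eta\rceil$. Let $Y$ count the tuples $(J,v_1,\dots,v_\ell)$, with repetitions allowed, in which $J$ is large and $v_1\equiv_J\dots\equiv_Jv_\ell$.

Fix $J$ and $v_1,\dots,v_i\in\bigcap_{j\in J}V_j$, where $1\le i<\ell$. For every $j\in J$, reveal the strings on their root paths in $F_j$. This determines whether $v_1,\dots,v_i$ are equivalent. Call $v\in\bigcap_{j\in J}V_j$ a \emph{candidate} if $\tau_j(v)=\tau_j(v_1)$ for all $j\in J$. Only candidates can be equivalent to $v_1$. Let $\rho_j(v)$ be the number of unrevealed letters of $x_j(v)$. The conditional probability of $v\equiv_Jv_1$ is at most
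\[
\prod_{j\in J}q^{-\rho_j(v)}\le\prod_{j\in J}Q^{-\rho_j(v)/m}.
\]

For one $j\in J$, group the candidates by the deepest revealed vertex on their root path in $F_j$, with one more group for those having none. There are at most $ih+1\le\ell h$ groups. All candidates have the same sequence of template nodes along their root paths. Hence, $\rho_j$ has a constant value $\rho$ within a group. A member of the group is specified by at most $h$ downward steps, and a step to node $t$ has at most $Q^{r(t)+1}$ choices. The values $r(t)$ of these steps sum to $\rho$, so the group has at most $Q^{\rho+h}$ members. Summing over all candidates,
\[
\sum_vQ^{-\rho_j(v)}\le\ell hQ^h\le\ell hn^\eta .
\]
Now apply H\"older's inequality with $m$ factors, $m-|J|$ of which are identically one:
\[
\sum_v\prod_{j\in J}Q^{-\rho_j(v)/m}\le(\ell hn^\eta)^{|J|/m}\,n^{1-|J|/m}\le\ell hn^{3\eta}.
\]
Extending the tuples one vertex at a time gives
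\[
\mathbb E\,Y\le2^mn\,(\ell hn^{3\eta})^{\ell-1}.
\]

Fix strings for which $Y\le\mathbb E\,Y$. We can find them letter by letter with conditional expectations, since $Y$ is a sum of at most $2^mn^\ell$ indicators of systems of equalities between letters. A class of size $y$ contributes $y^\ell$ to $Y$. Since $n^{1/\ell}\le n^\eta$, every class of every $\equiv_J$ has at most $2^m\ell hn^{4\eta}$ vertices.

\smallskip\noindent\emph{Step 2: covering all pairs.}
Greedily color the vertices with at most $4^m\ell hn^{4\eta}$ colors, so that distinct vertices get different colors if they are equivalent for some large $J$. Refine this coloring by also recording, for each $j$, the node $\tau_j(v)$ or the fact that $v\notin V_j$. The resulting coloring $c$ has at most $(z+1)^m4^m\ell hn^{4\eta}$ colors. By Lemma~\ref{lem:complete}, at most $4C_d\eta\log n+O(1)$ sets cover the pairs that are not suspicious.

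We claim that the pullbacks of the given covers along the $\psi_j$ handle the rest. Let $a,b$ be nonadjacent and suspicious, say with $a\to b'$ and $c(b')=c(b)$. Then $b'\ne b$. The set $J:=\{j:a,b'\in V_j\}$ is large. Since $c(b)=c(b')$, we have $b\in V_j$ and $\tau_j(b)=\tau_j(b')$ for all $j\in J$, and yet $b\not\equiv_Jb'$. Hence, for some $j\in J$, the strings $x_j(b)$ and $x_j(b')$ are different and have the same length.

Since $F_j$ is aligned, $x_j(b')$ is a prefix of $x_j(a)$. Therefore, $x_j(a)$ and $x_j(b)$ differ in a position that both have. So $\psi_j(a)$ and $\psi_j(b)$ are nonadjacent, and the $j$-th pullback covers $a,b$. \qed
\end{proof}

\section{Optimization with an Excluded Minor}

\subsection{Approaching the Optimum}\label{sec:approx}

Fix $0<\varepsilon<1$ and let $\eta:=\varepsilon/(16C_d)$. This choice is possible because $C_d$ depends only on $\mathcal G$. Take $m$ and $h$ from Lemma~\ref{lem:split}, and the finite list from Lemma~\ref{lem:template} for $h$ and $D:=\lceil2h/\eta\rceil$. By Lemma~\ref{lem:rate}(a), there is a single $s$ such that
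\[
\theta(\TT(2^s))\le(\lambda(\TT)+\varepsilon/4)\,s
\]
for every template on the list. Fix optimal covers of these finitely many models. For $G\in\mathcal G$ and large $k$, we proceed as follows.
\begin{enumerate}
\item Compute the sets $P_j$ and forests $F_j$ of Lemma~\ref{lem:split}.
\item Let $S:=\lfloor(\eta/h)\log n\rfloor$ and $Q:=2^S$, so that $Q^h\le n^\eta$ and $n\le Q^D$. Compute the canonical template $\TT_j$ of each $(\Gamma[P_j],F_j)$.
\item Let $u:=\lceil S/(ms)\rceil$ and $q:=2^{su}$, so that $q^m\ge Q$. Cover each $\TT_j(q)$ with $u$ pullbacks of the fixed cover of $\TT_j(2^s)$, as in Lemma~\ref{lem:rate}(a).
\item Combine these covers by Lemma~\ref{lem:glue}, and extend each set to a test.
\end{enumerate}
All steps take polynomial time. Let
\[
\Lambda:=S\max_j\lambda(\TT_j).
\]
Since $msu\le S+ms$, the covers in Step~3 have total size at most $\Lambda+(\varepsilon/4)\log n+O(1)$. Step~4 adds at most $(\varepsilon/4)\log n+O(1)$ sets. Hence, there is $k_0=k_0(\mathcal G,\varepsilon)$ such that the number $N$ of rows produced satisfies
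\begin{equation}\label{eq:main}
N^*\le N\le\Lambda+\varepsilon\log k\qquad\text{for }k\ge k_0 .
\end{equation}
Our three main theorems follow from three upper bounds on $\Lambda$.

\begin{theorem}[Near-Optimal Testing]\label{thm:approx}
For every proper minor-closed class $\mathcal G$ and every $0<\varepsilon<1$, the following hold for reduced problems with $G\in\mathcal G$.
\begin{enumerate}[(a)]
\item There is a deterministic polynomial-time algorithm that returns a covering array with at most $(1+\varepsilon)N^*$ rows.
\item Some set $P$ of parameters satisfies $N^*(\Pi[P])\ge(1-\varepsilon)N^*(\Pi)$, where the treedepth of $G[P]$ is bounded in terms of $\mathcal G$ and $\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k<k_0$, use exhaustive search and let $P$ have all parameters. Otherwise, take $j$ attaining the maximum in $\Lambda$. Since $\lambda(\TT_j)$ is an infimum and $\TT_j(Q)$ is an induced subgraph of $\Gamma[P_j]$,
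\[
\Lambda\le\theta(\TT_j(Q))\le\theta(\Gamma[P_j])\le N^* .
\]
By \eqref{eq:log} and \eqref{eq:main}, we also have $N^*\le N\le\Lambda+\varepsilon N^*$. This proves (a), and it proves (b) with $P=P_j$. \qed
\end{proof}

The algorithm for each $\varepsilon$ has the constants $s$ and $k_0$ built in. We obtain $s$ from a limit, and we give no procedure for computing it from $\varepsilon$.

\subsection{How Many Tests Does Balance Guarantee?}\label{sec:balance}

\begin{theorem}[Balance Upper Bound]\label{thm:balance}
For every proper minor-closed class $\mathcal G$, reduced problems with $G\in\mathcal G$ satisfy
\[
N^*\le(1+o(1))\,\frac{\log k}{2\beta(\Pi)} .
\]
\end{theorem}
\begin{proof}
Each $\TT_j(Q)$ is an induced subgraph of $\Gamma$. Hence, $Q^{R(t)}\le n$ for each node $t$. Moreover, each graph $H[T']$ in Lemma~\ref{lem:rate}(b) is an induced subgraph of $\Gamma$, so its balance is at least $\beta(\Pi)$. That lemma gives $\Lambda\le(\log n)/(2\beta(\Pi))$. The claim follows from \eqref{eq:main}, since $2\beta(\Pi)\le1$ and $\varepsilon$ is arbitrary. \qed
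\end{proof}

We can bound the balance from $G$ alone, regardless of which value pairs are forbidden.

\begin{corollary}[Sharp Constants]\label{cor:constants}
If $G\in\mathcal G$ is $\chi$-colorable with $\chi\ge2$, then $N^*\le(1+o(1))(\chi/2)\log k$. In particular:
\begin{enumerate}[(a)]
\item $N^*\le(2+o(1))\log k$ if $G$ is planar;
\item $N^*\le((w+1)/2+o(1))\log k$ if $G$ has treewidth at most a fixed $w\ge1$; and
\item $N^*=(1+o(1))\log k$ if $G\in\mathcal G$ is bipartite, as in the unconstrained case.
\end{enumerate}
The constants in (a) and (b) are best possible.
\end{corollary}
\begin{proof}
Say that a literal $a$ \emph{implies} $b$ if every test containing $a$ contains $b$. This is a partial order because $\Pi$ is reduced. Call a literal \emph{minimal} if no other literal implies it. If literals $a$ and $b$ of distinct parameters conflict, then $b$ implies the complement of $a$. Hence, a constrained parameter has at most one minimal literal.

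Give that literal the color of its parameter, and give two different colors to the literals of each unconstrained parameter. Each color class is independent in $\Gamma$ and extends to a test. These $\chi$ tests contain every minimal literal, and therefore every literal. Thus $\beta(\Pi)\ge1/\chi$, and Theorem~\ref{thm:balance} applies.

Parts (a) and (b) follow with $\chi=4$ and $\chi=w+1$, and (c) follows with \eqref{eq:log}. For tightness, forbid $(1,1)$ within each of $\lfloor k/\chi\rfloor$ disjoint cliques of size $\chi$. Each clique has balance $1/\chi$, so Theorem~\ref{thm:lb} gives $N^*\ge(\chi/2)\log\lfloor k/\chi\rfloor$. \qed
\end{proof}

\begin{corollary}[Clique Covers of Complements]
If $G\in\mathcal G$ has $k$ vertices and at least one edge, then the edges of its complement can be covered by $(\chi_f(G)/2+o(1))\log k$ cliques.
\end{corollary}
\begin{proof}
Forbid $(1,1)$ on each edge of $G$. The tests correspond to the independent sets of $G$, so the problem is reduced and has constraint graph $G$. Some distribution on independent sets contains each vertex with probability exactly $1/\chi_f(G)\le1/2$. Hence, $\beta(\Pi)\ge1/\chi_f(G)$. Apply Theorem~\ref{thm:balance}, noting that $\chi_f$ is bounded on $\mathcal G$. \qed
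\end{proof}

In particular, $(1+o(1))\log k$ cliques suffice for the complements of all forests and cycles, which include the graphs studied in~\cite{dgp,koh}.

\subsection{When Balance Is the Whole Answer}\label{sec:minmax}

Theorem~\ref{thm:balance} need not be tight on a given instance, since a single small group can make $\beta(\Pi)$ small. The bound $\LB(\Pi)$ also accounts for how many poorly balanced groups there are. With bounded degree, nothing else affects the leading term.

\begin{theorem}[Balance Determines the Optimum]\label{thm:minmax}
Fix a proper minor-closed class $\mathcal G$ and an integer $\Delta$. Reduced problems in which $G\in\mathcal G$ has maximum degree at most $\Delta$ satisfy
\[
\LB(\Pi)\le N^*\le(1+o(1))\LB(\Pi).
\]
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:lb}. For the second, it suffices by \eqref{eq:log} and \eqref{eq:main} to show that $\Lambda\le\LB(\Pi)$ for large $k$.

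The components of $\Gamma[P_j]$ have bounded degree and no path on $2^h$ vertices. For large $k$, they therefore have fewer than $Q$ vertices. They are the vertex sets of the trees of $F_j$, and $\TT_j(Q)$ embeds with roots and parents preserved. Hence, writing $\TT_j=(H,T,r)$, we have $r(t)=0$ for every node that is not a root.

Consider a tree $T'$ of $T$ with root $t$. The function $R$ is constant on $T'$. The embedding places $\nu:=Q^{R(t)}$ induced copies of $H[T']$ in distinct components of $\Gamma[P_j]$. The parameter sets of those components are separate, and each has balance at most $\beta(H[T'])$. Therefore,
\[
\LB(\Pi)\ge\frac{S\,R(t)}{2\beta(H[T'])}.
\]
Taking the maximum over $T'$ and $j$, Lemma~\ref{lem:rate}(b) gives $\Lambda\le\LB(\Pi)$. \qed
\end{proof}

For example, place the switches on a $\sqrt k\times\sqrt k$ grid and forbid neighbors from being on together. The square grid needs $(1+o(1))\log k$ tests. The triangular grid is $3$-colorable and has linearly many separate triangles, so it needs $(3/2+o(1))\log k$ tests.

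\subsection{When Balance Is Not Enough}\label{sec:limits}

We close by showing that Theorem~\ref{thm:minmax} needs both of its assumptions. The first example is a counting argument of the kind used by Eaton and R\"odl~\cite{er}.

\begin{proposition}[Without an Excluded Minor]\label{prop:count}
For every fixed $\Delta\ge3$ and even $k$, there are reduced problems with maximum degree at most $\Delta$, with $\beta(\Pi)=1/2$, and with $N^*\ge(\Delta/2-o(1))\log k$.
\end{proposition}
\begin{proof}
Forbid $(1,1)$ on a union of $\Delta$ perfect matchings between two fixed halves of the parameters. The two tests that turn on exactly one half show that $\beta(\Pi)=1/2$. Each graph arises from at most $\Delta^{\Delta k/2}$ sequences of matchings. Hence, there are at least $((k/2)!)^\Delta/\Delta^{\Delta k/2}=k^{(\Delta/2-o(1))k}$ such graphs. A covering array determines its graph, and there are only $2^{Nk}$ matrices with $N$ rows. \qed
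\end{proof}

For these problems, $\LB(\Pi)\le\log k$. By Theorem~\ref{thm:balance}, their subproblems of any fixed treedepth need at most $(1+o(1))\log k$ tests. Thus bounded degree cannot replace the excluded minor in Theorems~\ref{thm:approx}(b), \ref{thm:balance}, and~\ref{thm:minmax}.

\begin{proposition}[Without Bounded Degree]\label{prop:hubs}
There are reduced problems with planar constraint graphs and arbitrarily large $k$ for which $\LB(\Pi)\le\log k$ and $N^*\ge\frac54\log k-O(1)$.
\end{proposition}
\begin{proof}
Take $\nu$ hubs, attach $\nu$ otherwise disjoint triangles at each hub, and forbid $(1,1)$ on every edge. Then $k=\nu(2\nu+1)$. Every set of parameters has balance at least $1/3$, and a set without a hub has balance $1/2$. Hence, $\LB(\Pi)\le\max\{\frac32\log\nu,\log k\}=\log k$.

Consider a covering array with $N$ rows. Let $A_i$ be the set of rows in which hub $i$ is on. Let $B_{ij}$ and $B'_{ij}$ be the corresponding sets for the other two vertices of its $j$-th triangle. These three sets are pairwise disjoint. Let $Z$ be a uniformly random set of rows.

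The events ``$B_{ij}\subseteq Z$ and $B'_{ij}\cap Z=\emptyset$'' are pairwise disjoint. Let $e_i$ be the sum of their probabilities for hub $i$. Then
\[
\sum_ie_i\le1\qquad\text{and}\qquad e_i\ge\nu\,2^{|A_i|-N}.
\]
Let $f_i$ be the probability that $B_{ij}\subseteq Z$ for some $j$, and $f'_i$ the probability that $B'_{ij}\cap Z=\emptyset$ for some $j$. The first event is increasing in $Z$ and the second is decreasing. By Harris's inequality~\cite{harris} they are negatively correlated, so $e_i\le f_if'_i$.

The events ``$A_i\cap Z=\emptyset$ and $B_{ij}\subseteq Z$ for some $j$'' are disjoint for distinct $i$, since $B_{ij}$ meets $A_{i'}$ whenever $i'\ne i$. Hence, $\sum_i2^{-|A_i|}f_i\le1$, and symmetrically $\sum_i2^{-|A_i|}f'_i\le1$. It follows that $\sum_i2^{-|A_i|}\sqrt{e_i}\le1$. For some $i$, both $e_i$ and $2^{-|A_i|}\sqrt{e_i}$ are therefore at most $2/\nu$. For that $i$,
\[
\nu\,2^{-N}\le2^{-|A_i|}e_i\le(2/\nu)^{3/2},
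\]
which gives $N\ge\frac52\log\nu-\frac32$. \qed
\end{proof}

\section{Conclusion}

For reduced binary problems whose stated and implied constraints exclude a fixed minor, we have shown that:
\begin{enumerate}[(i)]
\item the minimum number of tests can be approximated within any fixed factor above one in polynomial time;
\item the best achievable balance bounds that number, with optimal worst-case constants for planar graphs and for each treewidth; and
\item when the degree is also bounded, the balance of separate groups determines that number asymptotically.
\end{enumerate}
These results give a precise asymptotic form to the balancing principle of Serra et al.~\cite{serra}, and Propositions~\ref{prop:count} and~\ref{prop:hubs} mark its limits. The constants in our construction are very large, so it is not a substitute for their methods on small instances.

Several questions remain. An explicit formula for $\lambda(\TT)$ would describe the optimum without any degree bound. We do not know whether exact optimization is NP-hard for planar constraints. Finally, it would be useful to handle problems in which only the stated constraints exclude a minor, since chains of implications can make the full constraint graph dense.

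\begin{thebibliography}{99}
\bibitem{alon} Alon, N.: Covering graphs by the minimum number of equivalence relations. Combinatorica \textbf{6}, 201--206 (1986)
\bibitem{aa} Alon, N., Alweiss, R.: On the product dimension of clique factors. arXiv:1905.10483 (2019)
\bibitem{baker} Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM \textbf{41}, 153--180 (1994)
\bibitem{bod} Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. \textbf{25}, 1305--1317 (1996)
\bibitem{bollobas} Bollob\'as, B.: On generalized graphs. Acta Math. Acad. Sci. Hungar. \textbf{16}, 447--452 (1965)
\bibitem{dgp} de Caen, D., Gregory, D.A., Pullman, N.J.: Clique coverings of complements of paths and cycles. Ann. Discrete Math. \textbf{27} (1985)
\bibitem{dmms} Danziger, P., Mendelsohn, E., Moura, L., Stevens, B.: Covering arrays avoiding forbidden edges. Theor. Comput. Sci. \textbf{410}, 5403--5414 (2009)
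\bibitem{dhk} Demaine, E.D., Hajiaghayi, M., Kawarabayashi, K.: Algorithmic graph minor theory: decomposition, approximation, and coloring. In: FOCS, pp. 637--646 (2005)
\bibitem{devos} DeVos, M., Ding, G., Oporowski, B., Sanders, D.P., Reed, B., Seymour, P., Vertigan, D.: Excluding any graph as a minor allows a low tree-width 2-coloring. J. Combin. Theory Ser. B \textbf{91}, 25--41 (2004)
\bibitem{planarlabels} Dujmovi\'c, V., Esperet, L., Gavoille, C., Joret, G., Micek, P., Morin, P.: Adjacency labelling for planar graphs (and beyond). J. ACM \textbf{68}(6) (2021)
\bibitem{minorlabels} Dujmovi\'c, V., Gavoille, C., Joret, G., Micek, P., Morin, P., Wood, D.R.: Adjacency labelling for proper minor-closed graph classes. arXiv:2605.06616 (2026)
\bibitem{ds} Dvo\v{r}\'ak, Z., Sereni, J.-S.: On fractional fragility rates of graph classes. arXiv:1907.12634 (2019)
\bibitem{er} Eaton, N., R\"odl, V.: Graphs of small dimensions. Combinatorica \textbf{16}, 59--85 (1996)
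\bibitem{gkv} Gargano, L., K\"orner, J., Vaccaro, U.: Capacities: from information theory to extremal set theory. J. Combin. Theory Ser. A \textbf{68}, 296--316 (1994)
\bibitem{harris} Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. \textbf{56}, 13--20 (1960)
\bibitem{katona} Katona, G.O.H.: Two applications (for search theory and truth functions) of Sperner type theorems. Period. Math. Hungar. \textbf{3}, 19--26 (1973)
\bibitem{ks} Kleitman, D.J., Spencer, J.: Families of $k$-independent sets. Discrete Math. \textbf{6}, 255--262 (1973)
\bibitem{koh} Kohayakawa, Y.: A note on induced cycles in Kneser graphs. Combinatorica \textbf{11}, 245--251 (1991)
\bibitem{mader} Mader, W.: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Math. Ann. \textbf{174}, 265--268 (1967)
\bibitem{mm} Maltais, E., Moura, L.: Finding the best CAFE is NP-hard. In: LATIN (2010)
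\bibitem{pt} Poljak, S., Tuza, Z.: On the maximum number of qualitatively independent partitions. J. Combin. Theory Ser. A \textbf{51}, 111--116 (1989)
\bibitem{serra} Serra, T., Guan, C., Gehman, H., Dhar, S., Ferguson, M., Hooker, J., Schoppers, M.: Optimal combinatorial testing with constraints: the balancing act. arXiv:2607.17083 (2026)
\end{thebibliography}

\end{document}
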